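# Counting Dependencies Instead of Hyperplanes: Polynomial-Time Learning of Well-Conditioned Multi-Hyperplane Machines under Known Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Multi-hyperplane Machine (MM) consists of $k$ affine scores, each assigned to one of $M$ classes, and predicts the class of the largest score. Training is nonconvex because a label does not reveal which score won. We show that the number of affine dependencies among the weights, rather than the number of weights, controls the exponent of the training time.

We make three assumptions. Instances in $\mathbb R^D$ follow a standardized log-concave density that the learner can evaluate. The label distribution depends only on the winning weight. Finally, all but $r$ weights are affinely independent and the pairwise tie hyperplanes are distinct, both with condition number $\kappa$. Our algorithm then returns an MM with at most $k^2$ weights and error within $\varepsilon$ of the Bayes error, in time $(DM\kappa/\varepsilon)^{(r+2)^{O(1)}}$. For affinely independent weights, the time is a fixed polynomial even when $k=D+1$, and the output has at most $6k$ weights. For statistical query algorithms, the exponent must grow at least linearly in $r$.

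The algorithm learns low-order differential equations satisfied by the classifier, reads the decision hyperplanes from them, and then solves one convex problem by stochastic gradient descent.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Nonlinear classification, Multi-hyperplane machines, Log-concave distributions, Method of moments

## 1. INTRODUCTION

Giving each class several weight vectors is a simple way to make a linear classifier nonlinear. The resulting model, studied by Aiolli and Sperduti [1], can represent nonconvex and disconnected classes while remaining cheap to store and evaluate. Wang, Djuric, Crammer and Vucetic [21] named it the Multi-hyperplane Machine. Their Adaptive MM (AMM) trains it on millions of examples by Stochastic Gradient Descent (SGD) and chooses the number of weights automatically. Related algorithms appear in [11, 14].

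These methods assign examples to weights using the current model and then improve the weights. They can stop at a poor local optimum. This leaves open whether the representational power of many hyperplanes can be obtained at a polynomial training cost.

General learning algorithms do not answer this question. For functions of several halfspaces under log-concave distributions, the best bound we know has an exponent that grows with the number of halfspaces [8]. For intersections of halfspaces under the Gaussian, a special case of MM, the standard bounds are exponential or quasi-polynomial [9, 15, 20]. Zhou [23] gave a polynomial-time algorithm for Gaussian max-affine regression with separated weights. It uses the value of the largest score, which a class label does not provide.

Our starting point is an observation about the experiments in [21]. On all seven data sets, the trained machine has fewer weights than there are features. In this regime, generic weights are affinely independent. We prove that well-conditioned affine independence suffices for polynomial-time learning, provided that the instances have a known log-concave density and label noise depends only on the winning weight. The result extends to any fixed number of dependent weights, as long as the tie hyperplanes remain separated. We need no margin and no lower bound on how often a weight wins.

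The difficulty is that the decision boundary can have $\Theta(k^2)$ facets. Their normals are linearly dependent even when the weights are independent. There are methods that recover a boundary from moments by finding annihilating differential operators [2, 5, 16], and a related method estimates truncated Gaussians [19]. They rely on a polynomial that vanishes on the entire boundary, which here can have degree $\Theta(k^2)$.

We replace that polynomial by a system of differential equations whose order and degree depend only on $r$. Each equation involves a few weights, and together they locate every facet that matters. Once the facets are known, training becomes convex.

Table 1: Summary of notation

| Symbol | Meaning |
|---|---|
| $z_j(x)=w_j^Tx+b_j$ | Score of the $j$-th weight |
| $\pi_j$, $f(x)$ | Label distribution of weight $j$, and of instance $x$ |
| $e=\{i,j\}$ | A pair of weights |
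| $H_e$, $F_e$ | Tie hyperplane and facet of $e$ |
| $\ell_e$, $\nu_e$ | Signed distance to $H_e$, and its gradient |
| $\Delta_e$, $h_e$ | Jump of $f$ across $F_e$, and strength of $e$ |
| $p$, $q$ | Instance density and its smoothed version |

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm. For a polynomial or a differential operator, $\|\cdot\|$ is the Euclidean norm of its coefficient vector. Table 1 collects the main symbols.

### 2.1 Multi-Hyperplane Machine

An MM has scores $z_1,\dots,z_k$ on $\mathbb R^D$, each assigned to a class in $\{1,\dots,M\}$. The model of [21] is the case $b_j=0$. The *cell* of a weight is the convex set where its score is largest. For a pair $e=\{i,j\}$, listed in either order, define

$$\ell_e=\frac{z_i-z_j}{|w_i-w_j|},\qquad \nu_e=\nabla\ell_e,\qquad H_e=\{\ell_e=0\},\qquad F_e=\{z_i=z_j=\max_l z_l\}.$$

### 2.2 Regular Machines

DEFINITION 1. *A machine is $(r,\kappa)$-regular, for an integer $r\ge0$ and $\kappa\ge1$, if:*

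- *(R1) $\|z_j\|\le1$ for all $j$.*
- *(R2) There is a nonempty set $I$ of at least $k-r$ indices such that each $w_i$, $i\in I$, is at distance at least $1/\kappa$ from the affine hull of $\{w_j:j\in I\setminus\{i\}\}$.*
- *(R3) $|w_i-w_j|\ge1/\kappa$ for $i\ne j$. For different pairs $\{i,j\}$, $\{i',j'\}$ and all $t\in\mathbb R$, $\|(z_i-z_j)-t(z_{i'}-z_{j'})\|\ge1/\kappa$.*

Condition (R1) fixes the scale. Condition (R2) allows $r$ dependencies and implies $k\le D+1+r$. Condition (R3) keeps the tie hyperplanes apart. It follows from (R2) when $r=0$: if $i\notin\{i',j'\}$, then $w_j+t(w_{i'}-w_{j'})$ is an affine combination of weights other than $w_i$.

### 2.3 Data Model

Instances are drawn independently from a log-concave density $p$. We assume that $p$ is *standardized*, meaning that its mean has norm at most 1 and its covariance has eigenvalues in $[1/2,2]$. We also assume that $p$ is *known*, meaning that the learner can evaluate it up to a constant factor. Examples are Gaussians and uniform distributions on convex bodies with a membership test.

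Each weight has an unknown probability vector $\pi_j\in\mathbb R^M$. Put $f(x)=\pi_j$ on the cell of $j$, and $\Delta_e=\pi_i-\pi_j$. The label of $x$ is drawn from $f(x)$, and $Y$ denotes its indicator vector. This includes clean labels and noise with an arbitrary confusion matrix. The Bayes classifier is an MM, and we call its error $\mathrm{err}^*$.

We count operations on real numbers. Gaussian sampling, elementary functions, singular value decomposition and projection onto a polytope are treated as polynomial-time primitives.

For a target accuracy $\varepsilon\in(0,1/2)$, let

$$n=\big((D+r+1)M\kappa/\varepsilon\big)^{C_0},$$

where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants. The letter $c$ denotes positive quantities bounded by $(r+2)^{C}$. Both may change between occurrences. We write $a\lesssim b$ for $a\le n^cb$. All polynomials and operators below have degree and order at most $c$, so they lie in spaces of dimension $\lesssim1$.

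The algorithm uses three accuracies,

$$\theta=n^{-c_1},\qquad \tau=\theta^{c_2},\qquad \eta=\tau^{c_3}.$$

The exponents are sufficiently large quantities of type $c$, chosen in this order. Factors hidden by $\lesssim$ never depend on $\theta$, $\tau$ or $\eta$.

## 3. BOUNDARY-FIRST TRAINING

We first smooth the instance density so that derivatives of $f$ can be measured. We then locate the decision hyperplanes and fit an MM to them. Finally, we bound the number of weights and the error, and show that dependencies have an unavoidable cost. All proofs are in the Appendix.

### 3.1 Smoothing the Instances

Let $u_1,\dots,u_D$ be the standard basis, $\sigma=1/n$, and $\rho=\varepsilon/(C_1D)$ for a large absolute constant $C_1$. Define

$$p_0(x)=\min_{l,\pm}\,p(x\pm\rho u_l).$$

A *smoothed example* is a triple $(x,\xi,Y)$ with $x=x_0+\sigma\xi$. Here $x_0$ has density proportional to $p_0$, the vector $\xi\sim N(0,I_D)$ is independent of $x_0$, and $Y$ is a label of $x$. Let $q$ be the density of $x$.

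LEMMA 1. *The density $q$ is a log-concave Schwartz function within total variation $\varepsilon/10$ of $p$, and $\mathbb E|x_0|^c\lesssim1$. Smoothed examples can be generated from ordinary ones, up to total variation $e^{-n}$ each, by rejection sampling with acceptance probability at least $1/2$.*

From now on all examples are smoothed. Differentiating the Gaussian density gives

$$\int f\,x^\beta\,\partial^\gamma q\,dx=(-\sigma)^{-|\gamma|}\,\mathbb E\big[Yx^\beta\,\mathrm{He}_\gamma(\xi)\big],\tag{1}$$

where $\beta,\gamma$ are multi-indices and $\mathrm{He}_\gamma$ is a Hermite polynomial.

Let $\mu_e$ be surface measure on $H_e$ weighted by $q$. The *strength* of a pair is $h_e=|\Delta_e|\,\mu_e(F_e)$. It can be zero or exponentially small.

### 3.2 Differential Equations of the Classifier

Derivatives of $f$ are taken in the sense of distributions. We write $\partial_v=v^T\nabla$.

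Suppose first that $r=0$. Then there is a direction $v_i$ that raises $z_i$ relative to the other scores and leaves their differences unchanged. The derivative $\partial_{v_i}f$ vanishes wherever $z_i$ is not maximal. Therefore $\partial_{v_i}\partial_{v_j}f$ is supported on the single hyperplane $z_i=z_j$, and

$$(z_i-z_j)^2\,\partial_{v_i}\partial_{v_j}f=0.$$

The order and degree of this equation do not depend on $k$. Dependent weights cannot be moved one at a time, but there is a substitute.

Let $m=r+2$. Call $P=\partial_{v_1}\cdots\partial_{v_m}$, with $|v_l|\lesssim1$, a *sparse product* if there is a set $U$ of at most $3r+2$ indices with the following property. Every point outside $\bigcup_{e\subseteq U}H_e$ has a neighborhood on which $\partial_{v_l}f=0$ for some $l$.

LEMMA 2. *Every $\partial^\alpha$ with $|\alpha|=m$ is a sum of $\lesssim1$ sparse products.*

The learner does not know these products, but it can solve for all equations of this size. Set

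$$d_0=\binom{3r+2}{2},\qquad d_1=md_0,\qquad d_2=2m(d_1+2)(d_0+1).$$

Let $\mathcal S$ be the space of operators $S=\sum_{|\alpha|=m}S_\alpha(x)\partial^\alpha$ whose coefficients are polynomials of degree at most $d_1$. Define the linear map

$$AS=\big(\langle Sf,\;x^\beta\partial^\gamma q\rangle\big)_{|\beta|,|\gamma|\le d_2}.$$

After integration by parts, the entries of $A$ are linear combinations of the expectations (1). By Chebyshev's inequality, $\lesssim\eta^{-4}$ examples give an estimate $\hat A$ with operator norm error at most $\eta^2$, with probability $0.99$.

Let $\mathcal L$ be spanned by the right singular vectors of $\hat A$ with singular value at most $\eta$, including its kernel. Then

$$S\in\mathcal L\ \Rightarrow\ |AS|\le2\eta\|S\|,\qquad\qquad Sf=0\ \Rightarrow\ \mathrm{dist}(S,\mathcal L)\le\eta\|S\|.\tag{2}$$

### 3.3 Locating the Hyperplanes

It is classical that a solution of an elliptic system cannot jump. We therefore look for points where the learned system fails to be elliptic. The measure we use is the smallest singular value

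$$G(x)=\min_{|\Xi|=1}\ \max_{S\in\mathcal L,\ \|S\|\le1}\ \Big|\sum_{|\alpha|=m}S_\alpha(x)\,\Xi_\alpha\Big|.\tag{3}$$

LEMMA 3. *Assume (2), and let $|x|\lesssim1$.*

*(a) If $x$ is at distance at least $t$ from every $H_e$, where $t\le1$, then $G(x)\ge n^{-c}t^{d_1}-n^c\eta$.*

*(b) If $h_e\ge\theta$, then $G(x)\lesssim\theta^{-c}\sqrt\eta+|\ell_e(x)|$.*

Thus $G$ nearly vanishes on every strong hyperplane, and it nearly vanishes only close to tie hyperplanes. Scanning $G$ along $D+1$ nearby parallel lines gives the next result.

LEMMA 4. *Assume (2). In time $\lesssim1/\eta$ and with probability $0.99$, one can compute affine functions $\hat\ell_e$ with unit gradients $\hat\nu_e$, one for each pair in a set that includes all pairs with $h_e\ge\theta$. With each pair suitably ordered, $\|\hat\ell_e-\ell_e\|\le\tau^2$.*

### 3.4 Solving a Convex Problem

Knowing $H_e$ does not tell us which part of it is the facet $F_e$. We can still integrate over $F_e$ by comparing labels on the two sides. Let

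$$K_e(x)=\tau^{-1}\,\mathrm{sign}(\hat\ell_e(x))\,\mathbf 1\big[|\hat\ell_e(x)|\le\tau\big].$$

LEMMA 5. *If $g$ is continuously differentiable and $|g(x)|+|\nabla g(x)|\le1+|x|$, then*

$$\Big|\,\mathbb E[YK_e(x)g(x)]-\Delta_e\int_{F_e}g\,d\mu_e\Big|\lesssim\sqrt\tau.$$

Estimate $\mathbb E[YK_e]$ to accuracy $\sqrt\tau$ by a vector $B_e$. Then $B_e$ is within $\theta/2$ of $\Delta_e\mu_e(F_e)$. We *keep* $e$ if $|B_e|\ge2\theta$. Kept pairs have $h_e\ge\theta$, and all other pairs have $h_e\le3\theta$.

For a kept pair, put

$$V_e=\frac{B_e^TY}{|B_e|}K_e(x),\qquad \lambda_e=\frac{B_e^T\Delta_e}{|B_e|}.$$

Since $\lambda_e\mu_e(F_e)\ge|B_e|-\theta/2\ge h_e/2$, we have $|\Delta_e|/2\le\lambda_e\le2$. For $g$ as in Lemma 5,

$$\Big|\,\mathbb E[V_e\,g(x)]-\lambda_e\int_{F_e}g\,d\mu_e\Big|\lesssim\sqrt\tau.\tag{4}$$

We now introduce new scores $\hat z_a$ with gradients $\hat w_a$, and collect their coefficients in $\hat W$. Each kept pair $e$ is assigned two of them, indexed by $e^+$ and $e^-$. An assignment is *valid* if there is a map $\iota$ from new indices to true indices such that $(\iota(e^+),\iota(e^-))$ is the ordered pair $e$. Giving every pair two scores of its own is valid.

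We ask that the two scores of $e$ tie for the maximum on $F_e$:

$$\min_{\hat W\in\mathcal K}\ \Phi(\hat W)\equiv\sum_{e\text{ kept}}\lambda_e\int_{F_e}L_e\,d\mu_e,\qquad L_e=2\max_a\hat z_a-\hat z_{e^+}-\hat z_{e^-}.\tag{5}$$

The polytope $\mathcal K$ requires all coefficients to lie in $[-2\kappa,2\kappa]$, and $(\hat w_{e^+}-\hat w_{e^-})^T\hat\nu_e\ge1$ for all kept $e$. The objective is convex and nonnegative. For a valid assignment, the choice $\hat z_a=2\kappa z_{\iota(a)}$ is feasible and has value zero.

Let $L_e^\theta$ be $L_e$ with the maximum replaced by $\theta\ln\sum_a\exp(\hat z_a/\theta)$. Starting anywhere in $\mathcal K$, we use one fresh example per round and update

$$\hat W^{(t+1)}=\mathrm{Proj}_{\mathcal K}\Big(\hat W^{(t)}-\tau^{5/2}\sum_eV_e\,\nabla_{\hat W}L_e^\theta\Big).\tag{6}$$

LEMMA 6. *For a valid assignment, the average $\bar W$ of $\lceil\tau^{-3}\rceil$ iterates satisfies $\Phi(\bar W)\lesssim\theta$ with probability $0.99$.*

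**Algorithm 1** Boundary-First Training

**Input:** examples, the density $p$, and $r,\kappa,\varepsilon$

1. Convert examples to smoothed examples (Lemma 1). Use fresh ones in each step below.
2. Estimate $A$ and compute $\mathcal L$.
3. Recover hyperplanes from (3), as in Lemma 4.
4. Keep the pairs with $|B_e|\ge2\theta$. If there are none, use a single weight and go to Step 7.
5. Assign new scores to the kept pairs (Proposition 1).
6. Run (6), average the iterates, and merge identical scores.
7. Assign each score the most frequent label in its cell.

### 3.5 Number of Weights

Using two new scores per pair requires at most $k(k-1)$ weights. When $r=0$, the linear dependencies among the recovered normals reveal enough about which pairs share a weight to do better.

PROPOSITION 1. *A valid assignment with at most $k^2$ new scores can always be computed. If $r=0$, one with at most $6k$ new scores can be computed in polynomial time, with probability $0.99$.*

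The algorithm is not told $k$. The bound on its model size does not depend on the number of examples, the accuracy or the noise.

### 3.6 Generalization Error

A small value of $\Phi$ means that little of the true boundary passes through the interiors of the new cells. These cells are convex, so isoperimetry forces $f$ to be nearly constant on each. This gives the main result.

THEOREM 1. *There is an absolute constant $C$ with the following property. Let instances follow a known standardized log-concave density. Let labels come from an $(r,\kappa)$-regular machine with $k$ weights, as in Section 2.3. Given $r$, $\kappa$ and $\varepsilon\in(0,1/2)$, Algorithm 1 uses at most*

$$(DM\kappa/\varepsilon)^{(r+2)^C}$$

*examples and operations. With probability at least $0.9$, it returns an MM with error at most $\mathrm{err}^*+\varepsilon$ and at most $k^2$ weights. If $r=0$, the bound on the number of weights is $6k$.*

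Regularity is typical in the sense of smoothed analysis [18].

COROLLARY 1. *Take any $k\le D+1+r$ scores of norm at most 1, and add independent $N(0,s^2)$ noise to every coefficient, where $0<s\le1$. With probability $0.99$ over this noise, the perturbed machine can be learned as in Theorem 1, under every known standardized log-concave density, in time $(DM/(s\varepsilon))^{(r+2)^C}$.*

### 3.7 The Cost of Dependencies

A statistical query (SQ) algorithm accesses the data through expectations of $[-1,1]$-valued functions, each answered up to a tolerance. The next theorem applies the hidden-direction construction of [10]. We include it to explain the role of $r$ and claim no novelty for its method.

THEOREM 2. *For every fixed $r\ge1$ there is a $\kappa$ such that the following holds for large $D$. Suppose an SQ algorithm learns every $(r,\kappa)$-regular two-class machine with clean labels and $N(0,I_D)$ instances to error $1/4$, with probability $2/3$. Then it makes $2^{\Omega(\sqrt D)}$ queries or uses a tolerance below $2D^{-(r+1)/8}$.*

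In this model, the exponent therefore cannot be independent of $r$. The hard machines have at most $r+2$ weights, whereas Theorem 1 handles $D+1$ well-conditioned independent weights with a fixed exponent.

## 4. COMPARISON WITH EARLIER RESULTS

Table 2: Guarantees for learning from class labels

| Source | Target | Instances | Time |
|---|---|---|---|
| [15] | Intersection of $k$ halfspaces | Gaussian | $D^{O(\log k/\varepsilon^4)}$ |
| [20] | Intersection of $k$ centered halfspaces | Log-concave | $(Dk/\varepsilon)^{O(k)}$ |
| [9] | Intersection of $k$ halfspaces | Gaussian | $\mathrm{poly}(Dk/\varepsilon)+(k/\varepsilon)^{O(k^2)}$ |
| [8] | Any function of $k$ halfspaces | Log-concave | $\mathrm{poly}_k(D)\,2^{\mathrm{polylog}_k(1/\varepsilon)}$ |
| Theorem 1 | $(r,\kappa)$-regular MM, fixed $r$ | Known log-concave | $\mathrm{poly}(DM\kappa/\varepsilon)$ |

**Theorem 1 vs. Geometric Learners** In [8] the degrees of the polynomials depend on $k$, while ours do not. An intersection of halfspaces with linearly independent normals is an MM with $r=0$, in which a zero score represents the inside. The earlier results need no condition number. Several tolerate adversarial noise, and [8, 20] do not need to know the density.

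**Theorem 1 vs. Noisy Linear Classification** Even with one weight per class and Gaussian instances, reaching the optimal error under random label noise has SQ complexity $D^{\Omega(k)}$ in the worst case [7]. Theorem 1 removes this obstacle for machines with bounded $r$ and polynomial $\kappa$.

**Theorem 1 vs. AMM** Both algorithms use SGD and choose the model size from the data. Problem (5) is convex, so Algorithm 1 has no poor local optima. However, the degree of our polynomial is large even for $r=0$. We report no experiments and do not claim to match the speed of AMM.

## 5. CONCLUSIONS

Under known log-concave densities, well-conditioned multi-hyperplane machines with a bounded number of affine dependencies can be learned to nearly optimal error in polynomial time. The output is again a small multi-hyperplane machine. The reason is that such a classifier satisfies enough differential equations of bounded size to reveal its boundary.

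Three questions remain. The exponent in Theorem 1 is polynomial in $r$, while the lower bound is linear. We do not know whether (R3) can be dropped when $r>0$. It is also open whether the detector (3) can be made cheap enough to initialize AMM in practice.

## APPENDIX

We use the following published facts.

- **(F1)** [6] If $g$ is a polynomial of degree at most $j\ge1$ in a standard Gaussian vector, then $\Pr[|g|<t(\mathbb Eg^2)^{1/2}]\le Cj\,t^{1/j}$.
- **(F2)** [17] A log-concave density with mean zero and identity covariance satisfies $p(v)\ge e^{-CD}\sup p$ for $|v|\le1/9$, and $\mathbb E|x|^j\le(Cj\sqrt D)^j$. Log-concavity is preserved by minima, convolution and restriction to convex sets.
- **(F3)** [4, 13] For a log-concave probability measure $\omega$, the boundary measure of a Borel set $X$ is at least $\min(\omega(X),1-\omega(X))\big/\big(C(\int|x|^2d\omega)^{1/2}\big)$.

**Proof of Lemma 1:** If $\sum_l|v_l|\le\rho$, then $x+v$ is in the convex hull of the points $x\pm\rho u_l$. Log-concavity gives

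$$p_0(x)\le p(x+v).\tag{7}$$

To bound $Z=\int p_0$, translate the mean of $p$ to zero and put $t=18\rho$. By log-concavity and (F2),

$$p(x\pm\rho u_l)\ge p\big(\tfrac{x}{1-t}\big)^{1-t}p(\pm u_l/18)^t\ge e^{-CDt}\,p\big(\tfrac{x}{1-t}\big).$$

Hence $Z\ge(1-t)^De^{-CDt}\ge1-\varepsilon/20$ for large $C_1$. In particular $p_0/Z\le2p$, which gives the moment bound. The density $q$ is the Gaussian convolution of a log-concave density with all moments finite. It is therefore log-concave and Schwartz.

Given an ordinary example $(x,Y)$, draw $\xi$ and reject if $\sigma\sum_l|\xi_l|>\rho$. This event has probability at most $2D\exp(-\rho^2/(2\sigma^2D^2))\le e^{-n}$. Otherwise accept with probability $p_0(x-\sigma\xi)/p(x)$, which is at most 1 by (7).

An accepted triple is a smoothed example conditioned on $\sigma\sum_l|\xi_l|\le\rho$. The rejection probability is at most $\varepsilon/20+e^{-n}$, and it bounds the total variation between accepted instances and $p$. So $q$ is within $\varepsilon/20+2e^{-n}\le\varepsilon/10$ of $p$. ∎

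**Proof of Lemma 2:** Consider affine functions $g$ of a weight vector $w\in\mathbb R^D$. The *support* of $g$ is $\{j:g(w_j)\ne0\}$. To a product $g_1\cdots g_s$ we associate the operator $\partial_{\nabla g_1}\cdots\partial_{\nabla g_s}$. This is the degree-$s$ part of the product, with $w$ replaced by $\nabla$.

By (R1) and (R2), for each $i\in I$ there is an affine $\phi_i$ of norm $\lesssim1$ that equals 1 at $w_i$ and 0 at the other weights of $I$. Every affine $g$ of norm $\lesssim1$ splits as

$$g=\sum_{i\in I}g(w_i)\phi_i+g_\perp,\tag{8}$$

where $g_\perp$ vanishes at all weights of $I$. Each piece has norm $\lesssim1$ and at most one index of $I$ in its support.

*First derivatives.* Fix any index $j$ and apply (8) to $g(w)=u_l^T(w-w_j)$. Choose a piece of largest absolute value at $w_j$. From each piece subtract the multiple of the chosen one that makes it vanish at $w_j$, doing nothing if all pieces already vanish there. The multipliers are at most 1 in absolute value. They sum to zero because $g(w_j)=0$.

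Thus $\partial_l$ is a sum of at most $k+1$ operators $\partial_{\nabla g'}$. Each $g'$ vanishes at $w_j$ and has at most two indices of $I$ in its support.

*Second derivatives.* Apply (8) to two coordinate functions and expand their product. Every term vanishes at all weights of $I$, except the multiples of $\phi_i^2$. Applying (8) to the constant function 1 gives

$$\phi_i^2-\phi_i=-\phi_i\Big(\sum_{j\in I\setminus\{i\}}\phi_j+1_\perp\Big).$$

The right side has the same quadratic part as $\phi_i^2$. So $\partial_l\partial_{l'}$ is a sum of $\lesssim1$ operators associated with products $g'g''$ that vanish at all weights of $I$. Each factor has at most one index of $I$ in its support.

*Combination.* Apply the second construction to two factors of $\partial^\alpha$. Apply the first to the other $r$ factors, choosing the indices $j$ to include all indices outside $I$. Expanding gives $\lesssim1$ products $g_1\cdots g_m$, each vanishing at every weight. The union $U$ of the supports of the factors has at most $2r+2$ indices in $I$ and at most $r$ outside.

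Let $x\notin\bigcup_{e\subseteq U}H_e$, and let $J$ be the set of indices whose scores are maximal at $x$. At most one index of $J$ lies in $U$. Hence some $g_l$ vanishes at all weights of $J$, so $\nabla g_l$ is orthogonal to $w_i-w_j$ for all $i,j\in J$. Near $x$, the winner is determined by the differences $z_i-z_j$ with $i,j\in J$. Therefore $\partial_{\nabla g_l}f=0$ near $x$. ∎

The proof of Lemma 3 needs two more lemmas. For a polynomial $g$, let $\|g\|_e=\|g\circ\Pi_e\|$, where $\Pi_e$ is the orthogonal projection onto $H_e$.

LEMMA 7. *For every pair $e$:*

*(a) $\int(1+|x|)^c\,d\mu_e\lesssim1$.*

*(b) $\mu_e\{|g|<t\|g\|_e\}\lesssim t^{1/j}$ whenever $\deg g\le j$ and $1\le j\le c$.*

*(c) $\|\ell_{e'}\|_e\gtrsim1$ for $e'\ne e$.*

*(d) If $h_e\ge\theta$, then $\int_{F_e}\prod_l|g_l|\,d\mu_e\gtrsim\theta^c\prod_l\|g_l\|_e$ for any list of at most $c$ polynomials of degree at most $c$.*

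**Proof:** The measure $\mu_e$ is an average over $x_0$ of the law of $\Pi_e(x_0+\sigma\xi)$, multiplied by a factor of at most $1/\sigma$. Since $H_e$ is within $2\kappa$ of the origin, (a) follows from Lemma 1.

The coefficients of $g\circ\Pi_e$ are obtained from the Hermite coefficients of $\xi\mapsto g(\Pi_e(x_0+\sigma\xi))$ by a linear map of norm $\lesssim(1+|x_0|)^j$. So the latter polynomial has $L^2$ norm $\gtrsim\|g\|_e(1+|x_0|)^{-j}$. By (F1), the event in (b) has conditional probability $\lesssim t^{1/j}(1+|x_0|)$. Averaging over $x_0$ proves (b).

Part (c) follows from (R3), because $\ell_{e'}\circ\Pi_e=\ell_{e'}-(\nu_e^T\nu_{e'})\ell_e$.

For (d), note that $\mu_e(F_e)\ge\theta/2$. Take $t=(\theta/n)^c$ so that the sets in (b), over all $g_l$, have total measure at most $\theta/4$. Then integrate over the rest of $F_e$. ∎

LEMMA 8. *Let $R=\sum_{|\alpha|\le d}R_\alpha(x)\partial^\alpha$ have polynomial coefficients, where $d\ge1$, and put $R(x,\nu)=\sum_{|\alpha|=d}R_\alpha(x)\nu^\alpha$. Suppose $Rf$ is supported in $\bigcup_{e\in E}H_e$.*

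*(a) $\big(\prod_{e\in E}\ell_e\big)^d\,Rf=0$.*

*(b) Let $e\in E$ and $Q=\prod_{e'\in E\setminus\{e\}}\ell_{e'}$. For every Schwartz function $\psi$,*

$$\langle Rf,\ \ell_e^{d-1}Q^d\psi\rangle=(-1)^{d-1}(d-1)!\ \Delta_e\int_{F_e}R(x,\nu_e)\,Q^d\psi,$$

*where the integral is with respect to unweighted surface measure.*

**Proof:** By density, we may assume that $\psi$ has compact support. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to 1 near 0.

The derivatives of $t^d\chi(t/\delta)$ up to order $d$ are bounded uniformly in $\delta\le1$. So, as $\delta\to0$, the derivatives up to order $d$ of

$$\psi_\delta=\psi\prod_{e\in E}\ell_e^d\,\big(1-\chi(\ell_e/\delta)\big)$$

stay bounded and converge almost everywhere to those of $\psi\prod_e\ell_e^d$. Let $R^*$ be the adjoint of $R$. We have $\int fR^*\psi_\delta=0$, and $f$ is bounded. Dominated convergence proves (a).

The same argument, applied to $E\setminus\{e\}$ and to $\psi$ supported away from $H_e$, shows that $Q^dRf$ is supported in $H_e$. In (b) we may therefore replace $\ell_e^{d-1}$ by $\delta^{d-1}\varphi(\ell_e/\delta)$, where $\varphi(t)=t^{d-1}\chi(t)$.

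Now apply $R^*$. Terms with fewer than $d$ derivatives on this factor are bounded and supported in a shrinking slab, so their integrals tend to zero. The remaining term is

$$(-1)^d\,\delta^{-1}\int f\,R(x,\nu_e)\,Q^d\psi\ \varphi^{(d)}(\ell_e/\delta)\,dx.$$

The integral of $\varphi^{(d)}$ is $-(d-1)!$ over the positive half-line and $(d-1)!$ over the negative one. By (R3), almost every point of $H_e$ lies on no other tie hyperplane. At such a point, the jump of $f$ is $\Delta_e$ if the point is in $F_e$, and zero otherwise. Letting $\delta\to0$ proves (b). ∎

**Proof of Lemma 3:** For a constant-coefficient operator $P$ of order $m$, write $P\cdot\Xi=\sum_\alpha P_\alpha\Xi_\alpha$. Every unit vector $\Xi$ has a coordinate of size $\gtrsim1$. By Lemma 2, there is then a sparse product $P$ with $|P\cdot\Xi|\gtrsim1$. Let $U$ be its index set.

*(a)* Fix $\Xi$ and take such a $P$. The distribution $Pf$ is supported in $\bigcup_{e\subseteq U}H_e$. By Lemma 8(a), the operator

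$$S=\Big(\prod_{e\subseteq U}\ell_e\Big)^mP$$

annihilates $f$. It belongs to $\mathcal S$, has norm $\lesssim1$, and satisfies $|\sum_\alpha S_\alpha(x)\Xi_\alpha|\gtrsim t^{d_1}$. By (2), projecting $S$ onto $\mathcal L$ changes this value by $\lesssim\eta$. Rescaling the projection to norm at most 1 proves (a).

*(b)* The vector $(\nu_e^\alpha)_{|\alpha|=m}$ has norm between $D^{-m/2}$ and 1. Let $\Xi$ be its normalization, and take $P$ as above. Then $|P(\nu_e)|\gtrsim1$, where $P(\nu_e)=\sum_\alpha P_\alpha\nu_e^\alpha$.

Let $S\in\mathcal L$ with $\|S\|\le1$, and put $g(x)=S(x,\nu_e)$. It suffices to bound $|g(x)|$.

Consider $R=P^{d_1+1}S$, which has order $d=m(d_1+2)$. On an open set where $\partial_vf=0$,

$$\partial_v^{d_1+1}Sf=\sum_\alpha\big(\partial_v^{d_1+1}S_\alpha\big)\partial^\alpha f=0,$$

because $\deg S_\alpha\le d_1$. So $Rf$ is supported on the hyperplanes of the pairs in $U$, whatever $S$ is.

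Let $E$ consist of these pairs together with $e$. Apply Lemma 8(b) with $\psi=Q^dgq$. Since $R(x,\nu_e)=P(\nu_e)^{d_1+1}g(x)$,

$$(d-1)!\,|P(\nu_e)|^{d_1+1}\,|\Delta_e|\int_{F_e}Q^{2d}g^2\,d\mu_e=\Big|\big\langle Sf,\ P^{d_1+1}(\ell_e^{d-1}Q^{2d}g\,q)\big\rangle\Big|.$$

The test function on the right is a combination, with coefficients $\lesssim1$, of functions $x^\beta\partial^\gamma q$. Here $|\gamma|\le d\le d_2$ and $|\beta|\le d-1+2dd_0+d_1\le d_2$. By (2), the right side is $\lesssim\eta$.

On the left, $|\Delta_e|\gtrsim\theta$ by Lemma 7(a). The integral is $\gtrsim\theta^c\|g\|_e^2$ by Lemma 7(c) and (d). Hence $\|g\|_e\lesssim\theta^{-c}\sqrt\eta$. Finally,

$$|g(x)|\le|g(\Pi_ex)|+|g(x)-g(\Pi_ex)|\lesssim\|g\|_e+|\ell_e(x)|.\qquad∎$$

**Proof of Lemma 4:** Draw independent standard Gaussian vectors $x^0$ and $v$. The line $x+tv$ meets $H_e$ at

$$t_e(x)=-\ell_e(x)/(\nu_e^Tv).$$

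For $e\ne e'$, the affine function $t_e-t_{e'}$ has norm at least $1/(2\kappa|v|)$ by (R3). By (F1) and a union bound, there is $N=n^c$ such that, with probability $0.99$, all of

$$|x^0|,\quad |v|,\quad |t_e(x^0)|,\quad |\nu_e^Tv|^{-1},\quad |t_e(x^0)-t_{e'}(x^0)|^{-1}$$

are at most $N$. Put $x^l=x^0+u_l/(10N^2)$ for $l=1,\dots,D$. Then $|t_e(x^l)-t_e(x^0)|\le1/(10N)$.

On each line $l=0,\dots,D$, scan $t\in\eta\mathbb Z\cap[-2N,2N]$ and mark $t$ if $G(x^l+tv)\le\eta^{1/3}$. By Lemma 3(a), every mark is within $\delta\lesssim\eta^{1/(3d_1)}$ of some $t_e(x^l)$. By Lemma 3(b), if $h_e\ge\theta$, the grid point nearest to $t_e(x^l)$ is marked on every line.

For large $c_3$, marks belonging to the same pair differ by at most $1/(4N)$, even across lines. Marks belonging to different pairs differ by at least $3/(4N)$. We can therefore group the marks by pair.

For each group that has a mark on every line, choose one per line and interpolate an affine function through these values at $x^0,\dots,x^D$. It differs from $t_e$ by $\lesssim\delta$ in norm. Since $|\nabla t_e|\ge1/N$, normalizing its gradient gives $\pm\ell_e$ with error $\lesssim\delta$. This error is at most $\tau^2$ for large $c_3$. ∎

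**Proof of Lemma 5:** Let $\Lambda=\max(0,1-|\hat\ell_e|/\tau)$, so that $\partial_{\hat\nu_e}\Lambda=-K_e$ almost everywhere. Apply the divergence theorem to $g\Lambda q\,\hat\nu_e$ on each true cell. This gives

$$\mathbb E[YK_eg]=\int f\Lambda\,\partial_{\hat\nu_e}(gq)\,dx+\sum_{e'}\Delta_{e'}\,(\nu_{e'}^T\hat\nu_e)\int_{F_{e'}}g\Lambda\,d\mu_{e'}.$$

The first term equals $\mathbb E[f\Lambda(\partial_{\hat\nu_e}g-g\,\hat\nu_e^T\xi/\sigma)]$. Since $\Pr[\Lambda>0]\le\tau/\sigma$, the Cauchy–Schwarz inequality bounds it by $\lesssim\sqrt\tau$.

For $e'\ne e$, Lemma 7(c) and $\|\hat\ell_e-\ell_e\|\le\tau^2$ give $\|\hat\ell_e\|_{e'}\gtrsim1$. Then $\mu_{e'}\{\Lambda>0\}\lesssim\tau$ by Lemma 7(b). By Cauchy–Schwarz and Lemma 7(a), these terms are also $\lesssim\sqrt\tau$.

On $H_e$ we have $|\hat\ell_e(x)|\le\tau^2(1+|x|)$, so $0\le1-\Lambda\le\tau(1+|x|)$. Also $|1-\nu_e^T\hat\nu_e|\le\tau^2$. Hence the term $e'=e$ differs from $\Delta_e\int_{F_e}g\,d\mu_e$ by $\lesssim\tau$. ∎

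**Proof of Lemma 6:** Let $\Phi^\theta$ be the objective (5) with $L_e^\theta$ in place of $L_e$. It is convex, and $0\le\Phi^\theta-\Phi\lesssim\theta$. Its minimum over $\mathcal K$ is therefore $\lesssim\theta$.

For $\hat W\in\mathcal K$, each coordinate $g$ of $\nabla_{\hat W}L_e^\theta$ satisfies $|g|\lesssim1+|x|$ and $|\nabla_xg|\lesssim(1+|x|)/\theta$. By (4), the stochastic gradient in (6) has bias $\lesssim\sqrt\tau/\theta$. Its second moment is $\lesssim\tau^{-2}$, and $\mathcal K$ has diameter $\lesssim1$.

As in [24], expand the squared distance of each iterate to a minimizer, use that projection does not increase this distance, and sum over the $T=\lceil\tau^{-3}\rceil$ rounds. Convexity gives

$$\mathbb E\,\Phi^\theta(\bar W)-\min_{\mathcal K}\Phi^\theta\ \lesssim\ \frac1{\tau^{5/2}T}+\frac{\tau^{5/2}}{\tau^2}+\frac{\sqrt\tau}{\theta}.$$

The right side is $\lesssim\theta$ when $\tau\le\theta^4$. Since $0\le\Phi\le\Phi^\theta$, Markov's inequality completes the proof. ∎

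**Proof of Proposition 1:** Two new scores per pair give the first claim. Now let $r=0$, and view the kept pairs as edges of a simple graph on the true indices.

The normals of a cycle are linearly dependent. For a forest, write $\sum_et_e\nu_e=\sum_js_jw_j$ with $\sum_js_j=0$. Deleting $e=\{i,j\}$ splits its tree in two, and the sum of the $s$-values over either part is $\pm t_e/|w_i-w_j|$. Hence $\max|s_j|\ge\max|t_e|/(2k)$. By (R2), $|\sum_js_jw_j|\ge\max|s_j|/\kappa$. So the normals of a forest have smallest singular value $\gtrsim1$, and the estimates $\hat\nu_e$ let us decide whether any edge set is a forest.

We can thus compute a spanning forest and its fundamental cycles. From these, graph realization [3] constructs in polynomial time a graph with the same edges and the same cycles. Gluing its components at a vertex makes it connected, with at most $k$ vertices. If it has only two vertices, two scores suffice.

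Otherwise, proceed as follows. Whenever a piece has at least four vertices and is not 3-connected, split it at a separating pair of vertices. Keep that pair in both parts and put each edge in exactly one part. Splitting preserves the sum over pieces of (number of vertices $-\,2$), which is at most $k-2$. Every final piece has three vertices or is 3-connected.

In a three-vertex piece, give each edge its own two scores, using at most six. In a 3-connected piece, use one score per vertex. The total is at most $6(k-2)$. By Whitney's theorem [22], a simple 3-connected graph is determined by its edges and cycles, up to renaming vertices. So the vertices $a$ of such a piece correspond to true indices $\iota(a)$.

It remains to orient each edge $e=\{a,a'\}$ of a 3-connected piece. Take another edge $e'$ at $a$. On $F_{e'}$ we have $z_{\iota(a)}\ge z_{\iota(a')}$. Thus $\ell_e$ has constant sign on $F_{e'}$, and the sign is positive exactly when $a$ should be $e^+$. By Lemma 7,

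$$\Big|\lambda_{e'}\int_{F_{e'}}\ell_e\,d\mu_{e'}\Big|\gtrsim\theta^c.$$

By (4), an estimate of $\mathbb E[V_{e'}\hat\ell_e]$ to accuracy $\sqrt\tau$ reveals the sign when $c_2$ is large. ∎

**Proof of Theorem 1:** Suppose the preceding steps succeed, so that $\bar W\in\mathcal K$ and $\Phi(\bar W)\lesssim\theta$. Define the convex *core* of each new cell by

$$X_a=\{x:\ \hat z_a(x)-\hat z_{a'}(x)\ge\sqrt\theta\,|\hat w_a-\hat w_{a'}|\ \text{ for all }a'\}.$$

If no pair was kept, the only core is $\mathbb R^D$. A point outside all cores is within $\sqrt\theta$ of one of at most $k^4$ hyperplanes. Such points have $q$-probability at most $k^4\sqrt\theta/\sigma\lesssim\sqrt\theta$.

On $X_a$, every kept pair satisfies

$$L_e=(\hat z_a-\hat z_{e^+})+(\hat z_a-\hat z_{e^-})\ge\sqrt\theta\,|\hat w_{e^+}-\hat w_{e^-}|\ge\sqrt\theta.$$

Kept pairs have $|\Delta_e|\le2\lambda_e$, and the others have $h_e\le3\theta$. Therefore

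$$\sum_e|\Delta_e|\,\mu_e(F_e\cap X_a)\le3k^2\theta+2\Phi(\bar W)/\sqrt\theta\lesssim\sqrt\theta.\tag{9}$$

Let $X_a$ have probability $q_a>0$. The measure $q$ conditioned on $X_a$ is log-concave and has second moment $\lesssim1/q_a$. For each class $y$, let $\bar f_{a,y}$ be a median of $f_y$ under this measure.

Apply (F3) to the sets $\{f_y>t\}$ and integrate over $t$. The boundary measures integrate to at most the left side of (9) divided by $q_a$. Using also $0\le f_y\le1$, we obtain

$$\int_{X_a}|f_y-\bar f_{a,y}|\,q\,dx\ \lesssim\ \min\big(q_a,\sqrt{\theta/q_a}\big)\ \le\ \theta^{1/3}.$$

Label cell $a$ with a class that maximizes $\bar f_{a,y}$. The excess error at $x\in X_a$ is at most $2\max_y|f_y(x)-\bar f_{a,y}|$. Summing over cores and classes, and adding the points outside the cores, the excess error under $q$ is $\lesssim\theta^{1/3}$. This is at most $\varepsilon/2$ for large $c_1$.

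Step 7 minimizes empirical error over at most $M^{k^2}$ labelings. By Hoeffding's inequality, $\lesssim1$ examples bring it within $\varepsilon/4$ of the best labeling, with probability $0.99$. Passing from $q$ to $p$ adds at most $\varepsilon/10$ to the excess error. Proposition 1 bounds the number of weights.

All steps use $n^c$ examples and operations. This exponent does not depend on $C_0$, because the analysis of smoothed examples uses only the moment bound and $D,M,k,\kappa,1/\varepsilon,1/\sigma\le n$. We may therefore fix $C_0$ so that the accumulated simulation error $n^ce^{-n}$ from Lemma 1 is at most $0.01$.

The other possible failures concern the supply of accepted examples, $\hat A$, the lines, the vectors $B_e$, the orientations, SGD and the labels. Each has probability at most $0.01$. Finally, $n^c\le(DM\kappa/\varepsilon)^{(r+2)^C}$. ∎

**Proof of Corollary 1:** Let $I$ be any set of $\min(k,D+1)$ indices. There are $O(k^4)$ distances in (R2) and (R3). Each is the distance of one perturbed vector from a proper affine subspace that is independent of its noise. So each is below $t$ with probability at most $t/s$.

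By a union bound and Markov's inequality, with probability $0.99$ all these distances are at least $s/(Ck^4)$ and all scores have norm at most $C\sqrt{kD}$. A common rescaling does not change the classifier and makes it $(r,Ck^5\sqrt D/s)$-regular. Now apply Theorem 1. ∎

**Proof of Theorem 2:** The Hobby–Rice theorem [12] states that, for any $j$ integrable functions on an interval, some $\pm1$-valued function with at most $j$ sign changes is orthogonal to all of them. After a change of variable, it gives $\varphi:\mathbb R\to\{\pm1\}$ that is orthogonal under $N(0,1)$ to all polynomials of degree at most $r$. Let its sign changes be $t_1<\dots<t_J$, where $1\le J\le r+1$.

For a unit vector $v$, the classifier $f_v(x)=\varphi(v^Tx)$ is an MM with alternating classes and scores

$$z_j(x)=\sum_{l\le j}s_l\,(v^Tx-t_l),\qquad j=0,\dots,J,$$

for any $s_l>0$. Scores $i<j$ tie where $v^Tx$ equals the $s$-weighted average of $t_{i+1},\dots,t_j$. Different pairs give rational functions of $s$ with different ranges, so a generic $s$ makes all tie points distinct. Take any two indices as $I$. After rescaling, the machine is $(r,\kappa)$-regular with $\kappa$ independent of $D$ and $v$.

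Random sampling gives $2^{\Omega(\sqrt D)}$ unit vectors whose pairwise inner products are at most $D^{-1/4}$ in absolute value. The Hermite expansion of $\varphi$ then gives

$$|\mathbb Ef_vf_{v'}|\le\delta:=D^{-(r+1)/4}\qquad(v\ne v').$$

Let $|g|\le1$, and suppose that $L$ of these targets satisfy $|\mathbb Egf_v|>2\sqrt\delta$. Applying Cauchy–Schwarz to their signed sum gives $4\delta L^2\le L+\delta L^2$, so $L\le1/(3\delta)$.

With labels $y=\pm1$, every query has the form $g_0(x)+y\,g_1(x)$ with $|g_1|\le1$. The answer $\mathbb Eg_0$ is within tolerance $2\sqrt\delta$ for all but $1/(3\delta)$ of the targets. The oracle gives this answer whenever it is valid. A classifier with error at most $1/4$ has correlation at least $1/2$ with the target, so any fixed output is also correct for at most $1/(3\delta)$ targets.

Hence an algorithm that makes $T$ queries of tolerance at least $2\sqrt\delta$ succeeds on a uniformly random target with probability at most $(T+1)2^{-\Omega(\sqrt D)}/(3\delta)$. For fixed $r$, success probability $2/3$ forces $T=2^{\Omega(\sqrt D)}$. ∎
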